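# RECOVERING TRUE MONOMIALS OF SPARSE POLYNOMIALS OVER GF(2)

Claude

*Autonomous unpublished manuscript*

**Abstract.** An approximation of a polynomial $f$ over $GF(2)$ is called *faithful* if it is a sum of monomials of $f$. The approximation algorithms of Roth and Benedek are faithful. For $t$-sparse polynomials and error $\epsilon$ they make about $t^2/\epsilon$ queries, apart from factors polynomial in the number $n$ of variables. We determine how far this can be reduced, for $\epsilon\le 2^{-12}$ and $n\ge\log_2^2(t/\epsilon)$. If $t$ is unknown, then $t^2/\epsilon$ queries are necessary, up to polylogarithmic factors. If $t$ is known, then $(t/\epsilon)^{\varphi}$ queries are necessary and sufficient, again up to polylogarithmic factors, where $\varphi$ is an explicit function of $\log t/\log(t/\epsilon)$. For fixed $\epsilon$ and $n\le t^{O(1)}$ this is $t^{1.7602\ldots+o(1)}$, whereas unrestricted approximation takes $t^{1+o(1)}$ queries. We also show that, for $d\ge\log_2t$ and $n\ge d+\log_2t$, finding all monomials of degree at most $d$ takes $\binom{d+\lfloor\log_2t\rfloor}{d}$ queries, up to a factor polynomial in $d$ and $\log n$. All bounds are for randomized adaptive algorithms. The upper bounds concern queries, not running time.

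**Key words.** Sparse polynomials; membership queries; query complexity; support recovery; biased product measures.

## I. INTRODUCTION

A function $f:\{0,1\}^n\to\{0,1\}$ has a unique expression as a multilinear polynomial over $GF(2)$, and it is *$t$-sparse* if this expression has at most $t$ monomials. Suppose that we may query $f$ at points of our choice. Roth and Benedek [6], and independently Clausen et al. [4], showed that determining $f$ exactly takes a number of queries that is not polynomial in $n$ and $t$. One therefore looks for an *$\epsilon$-approximation*, a function that differs from $f$ on less than a fraction $\epsilon$ of the points.

Two upper bounds for this task appear in [6]. The first is a counting argument, which shows that $O(tn/\epsilon)$ points suffice [6, Theorem 5.3]. The second is the procedure *APPROX*, which makes $O((t^2n/\epsilon)\log(tn))$ queries for a constant failure probability [6, Theorem 6.1]. A variant of *APPROX* works without knowing $t$, at the price of another factor of $n$.

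Besides being efficient, *APPROX* gives a stronger guarantee than the counting argument: every monomial that it outputs occurs in $f$. We call an approximation with this property *faithful*. The property matters whenever the monomials themselves are of interest, since two sparse polynomials can be very close and yet differ in their shortest monomials. We ask how much of the second factor of $t$ is needed for faithfulness.

Let $Q(n,t,\epsilon)$ be the least worst-case number of queries of a randomized adaptive algorithm which, given $n$, $t$ and $\epsilon$, finds a faithful $\epsilon$-approximation of any $t$-sparse function with probability at least $2/3$. Logarithms are to base 2. Put

$$B(x,y)=(x+y)\log(x+y)-x\log x-y\log y,\qquad H(x)=B(x,1-x),$$

so that $H$ is the binary entropy function. For $0<\rho\le1$, define $\xi=\xi(\rho)\in(\frac12,1)$ and $\varphi(\rho)$ by

$$\varphi(\rho)=B(\xi,\rho)=\rho+H(\xi).\tag{1}$$

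Section II shows that $\xi$ exists and is unique. The symbols $O^*$, $\Omega^*$ and $\Theta^*$ suppress factors polynomial in $\log(t/\epsilon)$ and $\log n$. Our main result (Theorems 3.1 and 5.1) is that

$$Q(n,t,\epsilon)=\Theta^*\Big((t/\epsilon)^{\varphi(\rho)}\Big),\qquad \rho=\frac{\log t}{\log(t/\epsilon)},\tag{2}$$

whenever $t\ge2$, $\epsilon\le2^{-12}$ and $n\ge\log^2(t/\epsilon)$. Some values of the exponent are as follows.

| $\rho$ | $1/8$ | $1/4$ | $1/3$ | $1/2$ | $2/3$ | $1$ |
|---|---|---|---|---|---|---|
| *APPROX*: $1+\rho$ | 1.125 | 1.250 | 1.333 | 1.500 | 1.667 | 2.000 |
| optimal: $\varphi(\rho)$ | 0.551 | 0.852 | 1.003 | 1.242 | 1.436 | 1.760 |

The last column is the limit of fixed $\epsilon$ and growing $t$. There $\varphi(1)=1+H(2\delta)=1.7602\ldots$, where $\delta<\frac12$ solves $H(\delta)=\frac12$. Thus faithfulness has a polynomial cost. When $t$ is unknown, the full $\Omega^*(t^2/\epsilon)$ queries are needed in the same range of parameters (Theorem 3.2).

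Earlier lower bounds, in [6, Theorem 5.1] and in the work of Bshouty [3], apply to unrestricted approximation. Their exponents therefore cannot exceed 1. The closest earlier algorithms are also in [3]. They run in polynomial time, and they bring the exponent of $t/\epsilon$ down to at most 1 for $\rho\le0.227$. The first of them finds all monomials of degree at most $\log(t/\epsilon)$, with exponent $0.921$ at $\rho=1/8$ and $2.617$ at $\rho=1/2$. By Theorem 4.1, the optimal exponents for that task are $0.566$ and $1.377$. Unlike the algorithms of [3] and [6], ours use exhaustive search. Their purpose is to show that the lower bounds are tight.

Several ingredients come from earlier work. Hiding a product of literals from an algorithm is the method of [6, Lemma 2.2] and of [3]. Biased sampling for sparse polynomials is used in [3]. The unbiased case of Lemma 2.2 is due to Karpinski and Luby [5]. Lemma 4.1 adapts the halving scheme of Blum, Haghtalab, Procaccia and Qiao [1] for collaborative learning.

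Section II collects basic facts. Section III proves the lower bounds. Section IV treats the recovery of all short monomials, and Section V uses it to prove the upper bound in (2).

## II. BACKGROUND AND BASIC RESULTS

We identify a point of $\{0,1\}^n$ with the set of its nonzero coordinates. Write $x^T=\prod_{i\in T}x_i$, and let $f_T$ be the coefficient of $x^T$ in $f$. Then

$$f(U)=\sum_{T\subseteq U}f_T,\qquad f_T=\sum_{U\subseteq T}f(U).\tag{3}$$

A point $z$ *contains* the monomial $x^T$ if $T\subseteq z$. Substituting constants for variables never increases the number of monomials.

Let $\mu_p$ be the product measure under which each coordinate is 1 with probability $p$. We always write $q=1-p$, and we put $\mu=\mu_{1/2}$. For a function $g$ and an event $R\subseteq\{0,1\}^n$, let $\mu_p(g)$ be the probability that $g(z)=1$, and let $\mu_p(g;R)$ be the probability that $g(z)=1$ and $z\in R$.

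Throughout, $t\ge2$, $0<\epsilon\le\frac12$, $\lambda=\log(t/\epsilon)$ and $\rho=(\log t)/\lambda$.

The function $B$ is symmetric and homogeneous of degree one, and $\partial B/\partial x=\log(1+y/x)$. Changing $x$ by $O(1)$ changes $B(x,y)$ by $O(\log(y+2))$, so roundings are absorbed in the $O^*$ notation. We use the standard estimates

$$\binom{a+b}{b}\ge\frac{2^{B(a,b)}}{a+b+1},\qquad\text{and}\qquad\sum_{i\le b}\binom{a+b}{i}\le2^{B(a,b)}\ \text{ for } b\le a.\tag{4}$$

Put $E(x,y)=B(x,y)-y-H(x)$. This function is strictly increasing in $x$ on $[\frac12,1]$. Since $B(\frac12,\rho)\le\frac12+\rho$ and $B(1,\rho)\ge B(\rho,\rho)=2\rho$, we have $E(\frac12,\rho)<0<E(1,\rho)$. Hence (1) defines $\xi$ uniquely, and $\varphi$ is continuous. Also,

$$E(x,1)=(1+x)\log(1+x)+(1-x)\log(1-x)-1=1-2H\Big(\frac{1-x}2\Big),\tag{5}$$

which gives the value of $\varphi(1)$ stated above.

**Lemma 2.1.** *The number $\xi=\xi(\rho)$ has the following properties.*

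*(i) $\xi>1-\rho$.*

*(ii) If $\xi<2\rho$, then $\varphi(\rho)\ge1$.*

*(iii) If $\xi<\rho$, then $0.77<\xi<0.78$ and $\Gamma(\xi,\rho)>0$, where*

$$\Gamma(x,y)=x\log\Big(1+\frac yx\Big)+(1-x)\Big(\log\Big(1+\frac xy\Big)-\frac12\Big)-y .$$

**Proof.** (i) This is clear for $\rho\ge\frac12$. For $\rho<\frac12$ it follows from $E(1-\rho,\rho)=-\rho<0$.

(ii) If $\xi\ge\frac34$, then $\varphi\ge B(\frac34,\frac38)>1$. Otherwise $\varphi=\rho+H(\xi)\ge\frac14+H(\frac34)>1$.

(iii) For $y\ge x$ we have $\partial E/\partial y=\log(1+x/y)-1\in[-1,0]$. Therefore

$$E(\xi,1)\le E(\xi,\rho)=0\le E(\xi,\xi)=\xi-H(\xi).$$

Since $H(0.77)>0.77$ and $E(0.78,1)=0.00016\ldots>0$, we get $0.77<\xi<0.78$.

For $y\ge x$ we also have $\partial\Gamma/\partial y\le\frac1{2\ln2}-1<-\frac14$. So $\Psi=\Gamma-E/16$ decreases in $y$ in this region, and

$$\Gamma(\xi,\rho)=\Psi(\xi,\rho)\ge\Psi(\xi,1).$$

The function $\Gamma(x,1)=\log(1+x)-x\log x+(x-3)/2$ is concave, and $E(x,1)$ is convex by (5). Thus $\Psi(x,1)$ is concave. Its values at $0.77$ and $0.78$ are $0.0009\ldots$ and $0.0014\ldots$, so it is positive between them. □

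The next lemma shows that a single nonzero value of a sparse function can be detected by sampling above it.

**Lemma 2.2.** *Let $\frac13\le p<1$, and let $g$ be $s$-sparse with $g(\emptyset)=1$. Then $\mu_p(g)\ge q^{\log s}$.*

**Proof.** The function $w(s)=q^{\log s}$ is decreasing and convex, and $q\,w(s/2)=w(s)$. We use induction on the number of variables, the case of no variables being trivial.

Write $g=g_0+xg_1$, where $g_0$ and $g_1$ do not involve $x$. Let them have $s_0$ and $s_1$ monomials, so that $s_0+s_1\le s$. Then $g_0(\emptyset)=1$ and

$$\mu_p(g)=q\,\mu_p(g_0)+p\,\mu_p(g_0+g_1).$$

If $g_1(\emptyset)=0$, both measures on the right are at least $w(s)$. If $s_0\le s/2$, the first term alone is at least $w(s)$.

In the remaining case, $g_1(\emptyset)=1$ and $s_1<s/2<s_0$. Note that $\mu_p(g_0)+\mu_p(g_0+g_1)\ge\mu_p(g_1)$. For $p\ge\frac12$ this gives $\mu_p(g)\ge q\,\mu_p(g_1)\ge w(s)$. For $p<\frac12$ it gives, by convexity,

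$$\mu_p(g)\ge(q-p)\,w(s_0)+p\,w(s_1)\ge q\,w\Big(\frac{(q-p)s_0+ps_1}{q}\Big).$$

Since $q-p\le p$ and $s_1<s_0$, the last argument of $w$ is at most $s/2$. □

**Lemma 2.3.** *Let $\frac23\le p<1$, and let $g$ be $s$-sparse. Then $\mu_p(g)\ge(2q)^{\log s}\mu(g)$.*

**Proof.** Draw $y$ from $\mu$ and, independently, $v$ from $\mu_{2p-1}$. Then $y\cup v$ has law $\mu_p$. For each $y$ with $g(y)=1$, apply Lemma 2.2, with bias $2p-1$, to the function $v\mapsto g(y\cup v)$. □

## III. LOWER BOUNDS FOR FAITHFUL APPROXIMATION

We construct a polynomial most of whose monomials must be reported. We then cancel one of them by adding a product of literals that is rarely nonzero. An algorithm can look for this product under each monomial separately, or under all of them at once. The costs of these two searches correspond to the two expressions in (1), and we show that no query does much better than both.

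In this section $\epsilon\le2^{-12}$ and $n\ge\lambda^2$. Let $m=\lfloor t/2\rfloor$, and let $D$ be the integer for which $\sigma=m2^{-D}$ satisfies $16\epsilon\le\sigma<32\epsilon$. Then $\sigma<2^{-7}$, $D\ge8$ and $\lambda-7<D\le\lambda-5$. Our functions depend only on a fixed set $X$ of $D^2$ variables, so queries may be regarded as subsets of $X$.

Fix an integer $a$ with $0\le a\le D$. For $z\subseteq X$, let $\pi(z)$ be the probability that a uniformly random $D$-subset of $X$ meets $z$ in exactly $a$ elements.

**Lemma 3.1.** *There are distinct $D$-subsets $T_1,\ldots,T_m$ of $X$ such that*

*(i) every faithful $\epsilon$-approximation of $f_0=\sum_ix^{T_i}$ has at least $7m/8$ monomials; and*

*(ii) for every $z\subseteq X$, at most $2m\pi(z)+2D^2$ indices $i$ satisfy $|T_i\cap z|=a$.*

**Proof.** Choose the sets independently and uniformly. Two of them coincide with probability at most $m^2/\binom{D^2}{D}\le(4/D)^D\le2^{-8}$.

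For $i\ne j$, summing over the subsets of $T_i$ gives $\mathbf E\,2^{|T_i\cap T_j|}\le(1+1/D)^D<e$. By Markov's inequality, the bound

$$\sum_{i\ne j}2^{-|T_i\cup T_j|}\le6\sigma^2,\tag{6}$$

where the sum is over ordered pairs, fails with probability at most $e/6$.

For fixed $z$, the count $Y$ in (ii) is binomial with mean $m\pi(z)$. Hence $\mathbf E\,2^Y\le2^{2m\pi(z)}$, and $Y$ exceeds the stated bound with probability at most $2^{-2D^2}$. By the union bound, (ii) fails with probability at most $2^{-D^2}$. So there are distinct sets satisfying both (ii) and (6).

Let $g$ be the sum of at least $m/8$ of the monomials $x^{T_i}$. It equals 1 at every point that contains exactly one of its monomials. By (6),

$$\mu(g)\ge\sigma/8-6\sigma^2\ge\sigma/16\ge\epsilon .$$

A faithful $\epsilon$-approximation therefore omits fewer than $m/8$ monomials. □

Call a monomial *false* if it does not occur in the function being queried.

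**Lemma 3.2.** *Let $h$ be an integer with $D-a\le h\le3D$. Suppose that a randomized adaptive algorithm satisfies the following conditions.*

*(a) On $f_0$, with probability at least $2/3$, it outputs a faithful $\epsilon$-approximation after at most $k$ queries.*

*(b) On every $(m+2^h)$-sparse function, it outputs a false monomial with probability at most $1/3$.*

*Then*

$$k\ge\frac1{16}\min\left\{\binom{a+h}{a},\ \frac m{D^2}\binom Da\right\}.\tag{7}$$

**Proof.** Choose, uniformly at each step, an index $i$, an $a$-subset $U$ of $T_i$, and a subset $J$ of $X\setminus T_i$ of size $h-(D-a)$. Put $Z=(T_i\setminus U)\cup J$, so that $|Z|=h$, and let

$$g=x^U\prod_{j\in Z}(1+x_j).$$

The function $g$ has $2^h$ monomials, and $x^{T_i}$ is one of them. Thus $f_0+g$ is $(m+2^h)$-sparse, and $x^{T_i}$ is false for it.

Fix a query $z$. We have $g(z)=1$ exactly when $|T_i\cap z|=a$, $U=T_i\cap z$ and $J\cap z=\emptyset$. Given any $T_i$ with $|T_i\cap z|=a$, the probability that $J\cap z=\emptyset$ is a number $\theta(z)\le1$ that depends only on $|z|$. (If no $D$-set meets $z$ in $a$ elements, put $\theta(z)=0$.) By Lemma 3.1(ii),

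$$\Pr[g(z)=1]\le\frac{2\pi(z)\theta(z)}{\binom Da}+\frac{2D^2}{m\binom Da}.$$

The quantity $\pi(z)\theta(z)/\binom Da$ is the probability of the same event when $T_i$ is replaced by a uniformly random $D$-subset of $X$. In that experiment, $(U,Z)$ is a uniformly random pair of disjoint sets of sizes $a$ and $h$. Given $U\cup Z$, at most one of its $\binom{a+h}{a}$ splittings has $U\subseteq z$ and $Z\cap z=\emptyset$. Denoting the minimum in (7) by $M$, we obtain

$$\Pr[g(z)=1]\le4/M\qquad\text{for every } z.\tag{8}$$

Run the algorithm on $f_0$, allowing it at most $k$ queries. This run is independent of $(i,U,J)$. By (a) and Lemma 3.1(i), it ends with $x^{T_i}$ in its output with probability at least $\frac23\cdot\frac78=\frac7{12}$. By (8), it queries a point where $g=1$ with probability at most $4k/M$. If it queries no such point, the run on $f_0+g$ with the same random choices is identical. Condition (b) now gives $\frac7{12}-4k/M\le\frac13$, which is (7). □

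**Theorem 3.1.** *For $t\ge2$, $\epsilon\le2^{-12}$ and $n\ge\log^2(t/\epsilon)$,*

$$Q(n,t,\epsilon)=\Omega^*\big((t/\epsilon)^{\varphi(\rho)}\big).$$

**Proof.** Take $h=\lfloor\log m\rfloor$ and $a=\min\{D,\lceil\xi\lambda\rceil\}$. Then $m+2^h\le t$ and $h\le D$. By Lemma 2.1(i), $D-h<\log(1/\epsilon)<\xi\lambda$, so $D-a\le h$. Hence Lemma 3.2 applies.

We have $a=\xi\lambda+O(1)$, $h=\rho\lambda+O(1)$ and $D=\lambda+O(1)$. By (4), the two terms in (7) are $\Omega^*(2^{\lambda B(\xi,\rho)})$ and $\Omega^*(2^{\lambda(\rho+H(\xi))})$. Both exponents equal $\lambda\varphi(\rho)$. □

**Theorem 3.2.** *Let $t\ge2$, $\epsilon\le2^{-12}$ and $n\ge\log^2(t/\epsilon)$. Suppose that a randomized adaptive algorithm finds a faithful $\epsilon$-approximation of every $t$-sparse function within $k$ queries, with probability at least $2/3$. Suppose also that, on every $(t/\epsilon)^3$-sparse function, it outputs a false monomial with probability at most $1/3$. Then $k=\Omega^*(t^2/\epsilon)$.*

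**Proof.** Apply Lemma 3.2 with $a=\lfloor D/2\rfloor$ and $h=3D$, noting that $m+2^h\le(t/\epsilon)^3$. The second term in (7) is $\Omega^*(m2^D)=\Omega^*(t^2/\epsilon)$. Since $B(\frac12,3)>2$, the first term is $\Omega^*(4^D)$, and $4^D\ge m2^D$. □

**Remark 3.1.** A faithful algorithm that is not told $t$ must work for every sparsity, so it satisfies the second hypothesis of Theorem 3.2. The procedure for unknown $t$ at the end of [6, Section VI] makes $O((t^2n^2/\epsilon)\log(tn))$ queries. Taking $n=\lceil\lambda^2\rceil$ shows that no faithful procedure for unknown $t$ has a smaller exponent of $t$ or of $1/\epsilon$, even at the price of a higher power of $n$.

## IV. RECOVERING ALL SHORT MONOMIALS

Our algorithms rest on learning $f$ under many conditional distributions at once. The accuracy on all of them is checked with one common sample, so the number of distributions enters only through its logarithm.

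**Lemma 4.1.** *Let $0<p<1$ and $N\ge t$, and let $\mathcal R$ be a nonempty family of events. There is an algorithm which, given queries to a $t$-sparse $f$, outputs a set $\mathcal V$ of $t$-sparse functions such that $f\in\mathcal V$ with probability at least $0.99$. Every sum $g$ of two members of $\mathcal V$ satisfies*

$$\mu_p(g;R)\le\frac{t\,\mu_p(R)+1}{N}\qquad\text{for all }R\in\mathcal R.\tag{9}$$

*The number of queries is at most $N$ times a polynomial in $\log(nN)$, $\log|\mathcal R|$ and $1/q$.*

**Proof.** Events with $\mu_p(R)\le1/N$ satisfy (9) trivially and are ignored. The others are initially *active*. Put

$$\beta_R=\frac{t\,\mu_p(R)+1}{2N},\qquad L=\lfloor\log|\mathcal R|\rfloor+1,\qquad\eta=\frac1{300L}.$$

Let $N_0=\lceil16N(n+1+\ln(1/\eta))\rceil$, and let $\Delta$ be the least positive integer with $N_0Ntp^\Delta\le\eta$. Then $\Delta=O(q^{-1}\log(nN/\eta))$. Let $\mathcal C$ be the class of $t$-sparse functions of degree at most $\Delta$, so that

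$$\ln|\mathcal C|\le t\min\{n+1,\ \Delta\ln(n+2)\}.$$

While an event is active, and for at most $L$ rounds, perform the following two steps.

*Training.* Let $\nu$ be the average of the distributions $\mu_p(\cdot\mid R)$ over the active events. Query $f$ at $N_1=\lceil(16N/t)\ln(|\mathcal C|/\eta)\rceil$ independent points drawn from $\nu$. Choose $F\in\mathcal C$ consistent with the answers.

*Testing.* Query $f$ at $N_2=\lceil24N\ln(|\mathcal R|/\eta)\rceil$ fresh points drawn from $\mu_p$. For each active $R$, count the points that lie in $R$ and satisfy $f\ne F$. If there are at most $N_2\beta_R/2$, set $F_R=F$ and make $R$ inactive.

If some training step finds no $F$, or an event is still active after $L$ rounds, output the empty set. Otherwise output the set of all $t$-sparse $F'$ such that $\mu_p(F'+F_R;R)\le\beta_R$ for every $R$ that was not ignored. Then (9) follows from the triangle inequality. The number of queries is at most $L(N_1+N_2)$, as required.

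It remains to show that $f\in\mathcal V$ with the stated probability. Consider one round. We have $\nu\le N\mu_p$ pointwise and $N_1\le N_0$. So, except with probability $\eta$, no training point contains a monomial of $f$ of degree greater than $\Delta$. In that case the truncation of $f$ to degree $\Delta$ is a consistent member of $\mathcal C$.

By the usual union bound [2], except with probability $\eta$, every consistent member of $\mathcal C$ has error at most $t/(16N)$ under $\nu$. Markov's inequality then shows that at least half of the active events satisfy

$$\mu_p(f+F;R)\le\frac{t\,\mu_p(R)}{8N}\le\frac{\beta_R}4 .$$

By Chernoff's bounds, such an event stays active with probability at most $\exp(-N_2\beta_R/12)$. An event with $\mu_p(f+F;R)>\beta_R$ becomes inactive with probability at most $\exp(-N_2\beta_R/8)$. Both are at most $\eta/|\mathcal R|$, because $\beta_R\ge1/(2N)$.

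Hence, except with probability $3\eta L=0.01$, every round at least halves the number of active events, and every $F_R$ satisfies $\mu_p(f+F_R;R)\le\beta_R$. Then $f\in\mathcal V$. □

From now on $h=\log(2t)$, so that a sum of two $t$-sparse functions is $2^h$-sparse.

**Lemma 4.2.** *Let $\frac13\le p<1$, and let $d\ge0$ be an integer. The monomials of degree at most $d$ of a $t$-sparse function can be found, with probability at least $0.99$, using*

$$q^{-h}(t+p^{-d})\cdot\mathrm{poly}(d,\log(nt),1/q)$$

*queries.*

**Proof.** Apply Lemma 4.1 to the events $R_U=\{z:z\supseteq U\}$, $|U|\le d$, with $N=2q^{-h}(t+p^{-d})$. Suppose that $f\in\mathcal V$. Take any $F\in\mathcal V$ and put $g=f+F$. Let $g^U$ be obtained from $g$ by setting the variables of $U$ to 1. By (9),

$$\mu_p(g^U)=\frac{\mu_p(g;R_U)}{p^{|U|}}\le\frac{t+p^{-d}}N<q^h\qquad(|U|\le d).\tag{10}$$

Lemma 2.2 now gives $g(U)=g^U(\emptyset)=0$. By (3), $F$ and $f$ have the same monomials of degree at most $d$. The algorithm returns those of $F$, or nothing if $\mathcal V$ is empty. □

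**Theorem 4.1.** *Let $t\ge2$, and let $d\ge\log t$ be an integer. The monomials of degree at most $d$ of a $t$-sparse function of arbitrary degree can be found, with probability at least $0.99$, using*

$$\binom{d+\lfloor\log t\rfloor}{d}\cdot\mathrm{poly}(d,\log n)$$

*queries. If $n\ge d+\lfloor\log t\rfloor$, then $\frac13\binom{d+\lfloor\log t\rfloor}{d}$ queries are necessary, even for success probability $2/3$.*

**Proof.** Take $p=d/(d+\log t)$ in Lemma 4.2. Since $(1+1/u)^u\ge2$ for $u\ge1$, we have $p^{-d}\ge t$. Moreover, $q^{-h}p^{-d}=2^{B(d,\log t)}/q$ and $1/q\le d+1$. The upper bound follows from (4).

The lower bound is the standard argument (cf. [3]). Fix $d+\lfloor\log t\rfloor$ variables, and split them in all possible ways into a $d$-set $U$ and its complement $Z$. The functions $x^U\prod_{j\in Z}(1+x_j)$ are $t$-sparse and have disjoint supports, and each has a monomial of degree $d$. A run on the zero function must query each of these supports with probability at least $1/3$. □

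**Remark 4.1.** If the function is not $t$-sparse, the algorithm of Theorem 4.1 still obeys its query bound. It also still returns at most $t$ monomials, each of degree at most $d$.

## V. A MATCHING UPPER BOUND

Finding all monomials of degree up to about $\lambda$ would give a faithful approximation. By Theorem 4.1, however, this costs about $2^{\lambda B(1,\rho)}$ queries, which exceeds (2). Instead, we prepare a cheap way to compute any single coefficient, and we use an unrestricted approximation to decide where to look for monomials.

**Theorem 5.1.** *For all $n$, $t\ge2$ and $0<\epsilon\le\frac12$,*

$$Q(n,t,\epsilon)=O^*\big((t/\epsilon)^{\varphi(\rho)}\big).$$

The proof follows three lemmas. In this section we set

$$K=(t/\epsilon)^{\varphi(\rho)},\quad D=\lceil\lambda\rceil+4,\quad a=\lceil\xi\lambda\rceil+3,\quad b=D-a,\quad p=\frac{\xi}{\xi+\rho}.$$

By adding dummy variables we may assume $n\ge D$. We have $1\le b\le a$, $p>\frac13$ and $1/q\le2\lambda$. Lemma 2.1(i) gives $2^{-a}\le\epsilon/8$. By (1),

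$$p^{-a}q^{-h}=O^*(K),\qquad2^{B(a,b)}=O^*(K/t).\tag{11}$$

If $\xi\ge\rho$, then $p^{-a}\ge(1+\rho/\xi)^{\xi\lambda}\ge t$. In that case Lemma 4.2 with $d=a$ uses $O^*(K)$ queries.

**Lemma 5.1.** *There is a preprocessing stage of $O^*(K)$ queries after which, with probability at least $0.99$, the following holds: every coefficient $f_T$ with $|T|\le D$ can be computed with $O^*(K/t)$ further queries.*

**Proof.** To compute $f_T$ we query the points $U\subseteq T$ with $|T\setminus U|<b$. By (4) and (11), there are $O^*(K/t)$ of them. All other subsets of $T$ have at most $a$ elements. By (3), it suffices to determine $f$ on these as well.

*Case 1: $\xi\ge\rho$.* Lemma 4.2 with $d=a$ supplies the values of $f$ on all sets of at most $a$ elements.

*Case 2: $\xi<\rho$.* Here $\frac13<p<\frac12$, and the term $q^{-h}t$ in Lemma 4.2 is too large. We reduce it by exploiting the values queried under $T$.

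For disjoint sets $U,W$ with $|U|\le a$ and $|W|=b$, and for $0\le l\le b$, let

$$R(U,W,l)=\{z:\ z\supseteq U,\ |z\cap W|=l\}.$$

The preprocessing applies Lemma 4.1 to these events, with

$$N=t+(b+1)^2q^{-h}\Big(p^{-a}+t(\sqrt2\,q)^b\Big).\tag{12}$$

We have

$$\log\frac{p^{-a}}{t(\sqrt2\,q)^b}=\lambda\,\Gamma(\xi,\rho)+O(1).$$

So $N=O^*(K)$, by Lemma 2.1(iii) and (11).

Suppose that $f\in\mathcal V$. Given $T$, choose any $F\in\mathcal V$ that agrees with $f$ at the points queried under $T$. We claim that $g=f+F$ vanishes on all subsets of $T$, so that $f_T=F_T$.

If not, let $U$ be a maximal subset of $T$ with $g(U)=1$. Then $|T\setminus U|\ge b$ and $|U|\le a$. Fix a $b$-subset $W$ of $T\setminus U$, and expand

$$g^U=\sum_{I\subseteq W}x^I\,G_I,$$

where the $G_I$ are polynomials in the variables outside $U\cup W$. Together they have at most $2^h$ monomials. By (3),

$$G_I(z)=\sum_{S\subseteq I}g(U\cup S\cup z).\tag{13}$$

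The maximality of $U$ therefore gives $G_I(\emptyset)=1$ for *every* $I\subseteq W$.

Let $I$ be a uniformly random subset of $W$ of size $i=\lfloor b/2\rfloor$. The expected number of monomials of $G_I$ is at most $2^h/\binom bi\le(b+1)2^{h-b}$. Lemma 2.2, Jensen's inequality and $q\ge\frac12$ give

$$\mathbf E\,\mu_p(G_I)\ge\frac{q^{h-b}}{b+1}.\tag{14}$$

For a bound in the other direction, let $e_l$ be the probability under $\mu_p$ that $g=1$, conditioned on $R(U,W,l)$. By (13) and the union bound, $\mathbf E\,\mu_p(G_I)\le\sum_l\binom il e_l$. By (9),

$$e_l\le\frac tN+\frac1{N\,p^a\binom blp^lq^{b-l}}.$$

Since $\binom il/\binom bl\le2^{-l}\le(p/q)^l$, it follows that

$$\mathbf E\,\mu_p(G_I)\le\frac{2^{b/2}\,t+(b+1)\,p^{-a}q^{-b}}{N}.\tag{15}$$

Together, (14) and (15) give $N\le(b+1)^2q^{-h}\big(p^{-a}+t(\sqrt2\,q)^b\big)$, contradicting (12). □

**Lemma 5.2.** *A function $G$ with $\mu(f+G)\le\epsilon/8$ can be found, with probability at least $0.99$, using $O^*(K)$ queries.*

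**Proof.** Suppose first that $\xi<2\rho$. Then $K\ge t/\epsilon$ by Lemma 2.1(ii). Apply Lemma 4.1 with bias $\frac12$, the single event $\{0,1\}^n$ and $N=16t/\epsilon$, and take any $G\in\mathcal V$.

Now suppose that $\xi\ge2\rho$, so that $p\ge\frac23$. Run the algorithm of Lemma 4.2 with $d=a$, take any $G\in\mathcal V$, and put $g=f+G$. If $f\in\mathcal V$, then all monomials of $g$ have degree greater than $a$. Choose an $a$-subset $U$ of each of them. By (10) and Lemma 2.3, each chosen set satisfies $\mu(g^U)\le q^h/(2q)^h=2^{-h}$.

Every point at which $g=1$ contains a monomial of $g$, and hence one of the at most $2^h$ chosen sets. Therefore $\mu(g)\le2^h\cdot2^{-a}\cdot2^{-h}\le\epsilon/8$. □

**Lemma 5.3.** *There is an integer $c$, $0\le c<D$, depending only on $t$ and $\epsilon$, such that*

*(i) the monomials of $f$ of degree at most $c$ can be found, with probability at least $0.99$, using $O^*(K)$ queries; and*

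*(ii) $2^{B(D,j)-j}=O^*(K/t)$ for $1\le j\le D-c$.*

**Proof.** The function $B(D,j)-j$ increases in $j$ for $j\le D$. So (ii) needs checking only at $j=D-c$.

If $\xi\ge\rho$, take $c=a$. Part (i) was noted after (11). For $x\ge a\ge b$ we have $\partial B(x,b)/\partial x\le1$. Hence $B(D,b)-b\le B(a,b)$, and (11) gives (ii).

If $\xi<\rho$, take $c=\lfloor2\lambda/3\rfloor$. By Lemma 2.1(iii), $\rho>0.77$ and $H(\xi)>H(0.78)>0.76$. Apply Lemma 4.2 with bias $\frac13$. Since $\frac23\log3>1\ge\rho$, it uses $O^*(2^{\lambda u})$ queries, where

$$u=\rho\log\tfrac32+\tfrac23\log3<0.585\rho+1.057<\rho+0.76<\varphi(\rho).$$

This proves (i). Part (ii) follows from $B(1,\frac13)-\frac13<0.75<H(\xi)$ and $K/t=2^{\lambda H(\xi)}$. □

The three lemmas are combined in Figure 1.

```
procedure COLLECT (f; n, t, ε) output: F
begin
    run the preprocessing of Lemma 5.1;
    find G as in Lemma 5.2;
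    F ← the sum of the monomials of f of degree ≤ c (Lemma 5.3);
    while μ(G + F) > ε/2 do begin
        choose y uniformly among the points with G(y) ≠ F(y);
        choose an integer j ≥ 1, each with probability 2^(−j);
        if j ≤ D − c then begin
            run the algorithm of Theorem 4.1, with sparsity 2^j
                and degree D, on the function x ↦ (f + F)(x ∩ y);
            for each monomial x^T returned and not yet in F do
                if f_T = 1 (Lemma 5.1) then F ← F + x^T
        end
    end
end
```

**Figure 1:** Faithful approximation of a $t$-sparse function.

**Proof of Theorem 5.1.** The three initial steps of *COLLECT* use $O^*(K)$ queries, and all of them succeed with probability at least $0.97$. Assume that they do. Then $F$ always consists of monomials of $f$. When the loop ends, $\mu(f+F)\le\epsilon/8+\epsilon/2<\epsilon$, so the output is a faithful $\epsilon$-approximation. It remains to bound the cost of the loop.

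*The cost of an iteration.* The loop condition and the choice of $y$ need no queries. By Theorem 4.1, Remark 4.1 and Lemmas 5.1 and 5.3(ii), the expected number of queries in an iteration, given the past, is at most

$$\sum_{j=1}^{D-c}2^{-j}\cdot O^*\Big(2^{B(D,j)}+2^jK/t\Big)=O^*(K/t).\tag{16}$$

*The progress in an iteration.* The function $r=f+F$ is the sum of the monomials not yet found. There are at most $t$ of them, all of degree greater than $c$. Let $s(y)$ be the number of them contained in $y$. Call $y$ *bad* if one of the following holds:

1. $G(y)\ne f(y)$;
2. $y$ contains a monomial of $r$ of degree greater than $D$;
3. $s(y)>2^{D-c}$.

Under $\mu$, the first condition has probability at most $\epsilon/8$. The second has probability at most $t2^{-D}\le\epsilon/16$. The mean of $s(y)$ is at most $t2^{-c}$, so by Markov's inequality the third also has probability at most $\epsilon/16$. Thus the bad points have measure at most $\epsilon/4$. The procedure chooses $y$ from a set of measure greater than $\epsilon/2$, so $y$ is not bad with probability at least $\frac12$.

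For such a $y$ we have $r(y)=1$, and hence $1\le s(y)\le2^{D-c}$. The function $x\mapsto r(x\cap y)$ is the sum of exactly $s(y)$ missing monomials, all of degree at most $D$. There is a value $j\in\{1,\ldots,D-c\}$ with $2^{j-1}\le s(y)\le2^j$, and it is chosen with probability $2^{-j}$. In that case all $s(y)$ monomials are found with probability at least $0.99$. The expected number of monomials added in the iteration is therefore at least

$$\tfrac12\cdot2^{-j}\cdot0.99\cdot2^{j-1}>\tfrac15 .$$

At most $t$ monomials can be added in all, so the expected number of iterations is at most $5t$. By (16), the expected number of queries in the loop is $O^*(K)$. Stop the procedure if it reaches ten times this bound. By Markov's inequality, the total probability of failure is then at most $0.03+0.1<1/3$. □

Theorems 3.1 and 5.1 together prove (2). We do not know whether this number of queries can be attained in time polynomial in $n$, $t$ and $1/\epsilon$.
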